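# A Short Proof of Convergence to a Common Language

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The purpose of this paper is to give a short, self-contained proof of the main theorem of [Cucker, Smale, and Zhou 2004], cited below as [CSZ].

In their model each of $k$ agents speaks a language, that is, a function from meanings to signals. At every step an agent hears $m$ random meaning-signal pairs and adopts the language which fits them best in the least squares sense. A stochastic matrix $\Lambda$ records who listens to whom. We prove the following (Theorem 1 and Corollary 1 give the quantitative form).

**Main Result.** *Suppose $\Lambda$ is weakly irreducible, and fix $\tau>0$ and $0<\delta<1$. There are $T$ and $m_0$ such that, if $m\ge m_0$, then at each time $t\geq T$ the society is within distance $\tau$ of a common language with probability at least $1-\delta$.*

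The proof in [CSZ] splits $\mathbb R^k$ into invariant subspaces, builds a norm adapted to $\Lambda$, and carries both over to vectors and then to functions. It then quotes Theorem C\* of [Cucker and Smale 2002], which rests on Bernstein's inequality and a uniform estimate for relative deviations. Finally it requires each of the $tk$ acts of learning up to time $t$ to succeed. An expanded account along the same lines is [Biesel 2007]. We know of no other proof.

Our argument uses no invariant splitting, no adapted norm and no quoted result of learning theory. The disagreement at time $t$ is controlled by one *average* of squared learning errors. Each of these has a bounded exponential moment, and such a bound survives averaging. One application of Markov's inequality then finishes the proof. The resulting theorem is also stronger: the factor $tk$ leaves the logarithm in the sample size, and the constant $288$ becomes $24$.

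The separation of mixing from learning is due to [CSZ], and the individual devices we use are known. Bounding the variance of the excess square loss by its mean goes back at least to [Barron 1991; Lee, Bartlett, and Williamson 1998]. Exponential moment bounds like (6) below, and their use for empirical minimizers, appear in [Zhang 2006; Balázs, György, and Szepesvári 2016]. Lemma 1 is a rank-one deflation as in [Brauer 1952]. Estimating disagreement by a discounted sum of perturbations is standard in consensus theory (e.g. [Popescu and Vaidya 2026, Lemma 4.1]), and exponential moments of such quantities are used in stochastic optimization [Friedlander and Goh 2013; Armacki and Sayed 2025]. Our contribution is to combine them into a complete proof of about a page, given in Section 5.

## 2 Languages and societies

This section and the next recall the model of [CSZ].

The space of *meanings* $X$ is a compact subset of a Euclidean space, with a Borel probability measure $\rho_X$. The space of *signals* is a set $Y\subset\mathbb R^l$. We write $|\cdot|$ for Euclidean norms. *Languages* are taken from a set $\mathcal F$ of continuous functions $X\to Y$. For square integrable $h:X\to\mathbb R^l$, and for a $k$-tuple $f=(f_1,\dots,f_k)$ of such functions, put

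$$\|h\|^2=\int_X|h(x)|^2\,d\rho_X,\qquad \|f\|^2=\sum_{i=1}^k\|f_i\|^2 .$$

In both cases $d$ denotes the associated distance. The *covering number* $\mathcal N(\mathcal F,\varepsilon)$ is the least number of closed disks of radius $\varepsilon$ needed to cover $\mathcal F$. As in [CSZ, §6.2], these disks refer to the supremum norm.

A *society* has $k\ge2$ agents and a non-negative $k\times k$ *communication matrix* with positive row sums. Dividing each row by its sum gives a stochastic matrix $\Lambda=(\lambda_{ij})$, so that $\Lambda\mathbf e=\mathbf e$ for $\mathbf e=(1,\dots,1)^{\mathrm T}$. Let $1,\alpha_2,\dots,\alpha_k$ be the eigenvalues of $\Lambda$, with multiplicity. The matrix is *weakly irreducible* when

$$\alpha_0:=\max_{i\ge2}|\alpha_i|<1 .$$

A *state* is an element $f\in\mathcal F^k$. The states with a common language form the diagonal $\Delta_{\mathcal F}=\{(h,\dots,h)\mid h\in\mathcal F\}$. Matrices act on $k$-tuples of functions in the usual way, e.g. $(\Lambda f)_i=\sum_j\lambda_{ij}f_j$.

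## 3 The learning dynamic

We keep the lettering of the hypotheses used in [CSZ].

**(A)** An initial state $f^{(0)}$ is given. At time $t$, agent $i$ receives a sample $\mathcal S_i^{(t)}$ of $m$ pairs. Conditionally on the past, these pairs are independent with a common law $\rho^{(it)}$ on $X\times Y$.

**(B)** Both $Y$ and $\mathcal F$ are convex, and $\mathcal F$ is compact in the supremum norm.

**(C)** The new language $f_i^{(t+1)}$ minimizes $\sum_{(x,y)\in\mathcal S_i^{(t)}}|h(x)-y|^2$ over $h\in\mathcal F$. Ties are broken by any measurable rule.

**(D)** Under $\rho^{(it)}$ the meaning $x$ has law $\rho_X$.

**(E)** Under $\rho^{(it)}$ the *regression function* $x\mapsto\mathbb E[y\mid x]$ is $(\Lambda f^{(t)})_i$.

**(F)** For some $M>0$ one has $|h(x)-y|\le M$ whenever $h\in\mathcal F$ and $(x,y)\in X\times Y$.

The samples of different agents need not be independent of one another.

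## 4 Statement of the Main Result

Write $d_t=d(f^{(t)},\Delta_{\mathcal F})$.

**Theorem 1** *Assume (A–F), let $\Lambda$ be weakly irreducible, and let $\alpha_0<\alpha_*<1$. There is a constant $K\geq1$, depending only on $\Lambda$ and $\alpha_*$, with the following property. For all $t\ge1$, $\eta>0$ and $0<\delta<1$, if*

$$m\ge\frac{24M^2}{\eta}\,\ln\left(\frac1\delta\,\mathcal N\Big(\mathcal F,\frac{\eta}{24M}\Big)\right)\tag{1}$$

*then, with confidence at least $1-\delta$,*

$$d_t\le K\left(\alpha_*^t\,d_0+\frac{\sqrt{k\eta}}{1-\alpha_*}\right).\tag{2}$$

*In particular, let $\mathbf C=2K$ and suppose $d_0>0$. Then*

$$d(f^{(t)},\Delta_{\mathcal F})\le\mathbf C\,\alpha_*^t\,d(f^{(0)},\Delta_{\mathcal F})\tag{3}$$

*with confidence at least $1-\delta$ as soon as $m\ge m_t$, where*

$$m_t=\frac{24kM^2}{(1-\alpha_*)^2\alpha_*^{2t}d_0^2}\,\ln\left(\frac1\delta\,\mathcal N\Big(\mathcal F,\frac{(1-\alpha_*)^2\alpha_*^{2t}d_0^2}{24kM}\Big)\right).$$

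**Remark 1** **(i)** Theorem 1 of [CSZ] asserts (3) for a larger threshold, which has $288$ in place of the leading $24$ and $tk\,\mathcal N$ in place of $\mathcal N$. It is therefore contained in the theorem above. (The case $t=0$ is trivial, and their threshold is also defined only for $d_0>0$.) Nothing is lost in $\alpha_*$ or $\mathbf C$ either; see §6.1.

**(ii)** In the version of [CSZ] we follow, a misplaced parenthesis in the displayed threshold puts $\ln(1/\delta)$ inside a second logarithm. We compare with the threshold derived in their proof and used in their Remark 4. The literal reading is false; see §6.2.

The Main Result is an immediate consequence.

**Corollary 1** *In the setting of Theorem 1, let $\tau>0$ and let $T\ge1$ satisfy $\mathbf C\alpha_*^Td_0\le\tau$. Suppose $m$ satisfies (1) with $\eta=(1-\alpha_*)^2\tau^2/(k\mathbf C^2)$. Then $\operatorname{Prob}\{d_t\le\tau\}\ge1-\delta$ for each $t\ge T$.*

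PROOF. The right-hand side of (2) is at most $\tau/2+\tau/2$. □

**Remark 2** For fixed $m$, the confidence obtained in [CSZ] decreases with $t$ and eventually becomes negative (their Remark 5(ii)). In Corollary 1 a single sample size serves at every $t\geq T$. The society may still move further than $\tau$ from the diagonal occasionally, but the expected proportion of such times, in any finite period after $T$, is at most $\delta$.

## 5 Proof of Theorem 1

We need one lemma about the matrix and one about a single learner.

### 5.1 Powers of a stochastic matrix

Let $P=\mathrm{Id}-\frac1k\mathbf e\mathbf e^{\mathrm T}$ be the orthogonal projection which subtracts the mean, and let $A=P\Lambda$. Since $A\mathbf e=P\mathbf e=0$, we have $A=AP$.

**Lemma 1** *There is $K\geq 1$, depending only on $\Lambda$ and $\alpha_*$, such that $\|A^nf\|\le K\alpha_*^n\|f\|$ for all $n\ge0$ and all $k$-tuples $f$ of square integrable functions.*

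PROOF. For every $v\in\mathbb R^k$ the vectors $Av$ and $\Lambda v$ differ by a multiple of $\mathbf e$. So, in a basis beginning with $\mathbf e$,

$$\Lambda=\begin{bmatrix}1&*\\0&B\end{bmatrix},\qquad A=\begin{bmatrix}0&*\\0&B\end{bmatrix}$$

with the same block $B$. Hence $A$ has eigenvalues $0,\alpha_2,\dots,\alpha_k$, all smaller than $\alpha_*$ in modulus. By the Jordan form $(A/\alpha_*)^n\to0$. Let $K$ be the largest Euclidean operator norm of these powers, $n\geq0$. Then $|A^nv|^2\le K^2\alpha_*^{2n}|v|^2$ on $\mathbb R^k$. Apply this to $(f_1(x),\dots,f_k(x))$ in each of the $l$ signal coordinates, add, and integrate over $x$. □

### 5.2 A single learner

Fix $\eta>0$ and put

$$\beta=\frac{m}{16M^2},\qquad N=\mathcal N\Big(\mathcal F,\frac{\eta}{24M}\Big).$$

**Lemma 2** *Let $\rho$ be a probability measure on $X\times Y$ with marginal $\rho_X$ and regression function $g\in\mathcal F$. Let $\hat f$ be a least squares fit in $\mathcal F$ to $m$ independent pairs drawn from $\rho$. Then*

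$$\mathbb E\,e^{\beta\|\hat f-g\|^2}\le N e^{\beta\eta/3}.$$

PROOF. For $h\in\mathcal F$ let $\xi_h(x,y)=|h(x)-y|^2-|g(x)-y|^2$, and let $\bar\xi_h$ be its mean over the sample. By (F) and the factorization of a difference of squares,

$$|\xi_h|\le M^2,\qquad|\xi_h-\xi_{h'}|\le2M\,|h(x)-h'(x)|\qquad(h,h'\in\mathcal F).\tag{4}$$

Also, $\xi_h=|h(x)-g(x)|^2+2\langle h(x)-g(x),\,g(x)-y\rangle$, and the last term has mean zero given $x$. This, and (4) with $h'=g$, give

$$\mathbb E\,\xi_h=\|h-g\|^2,\qquad\mathbb E\,\xi_h^2\le4M^2\|h-g\|^2.\tag{5}$$

Since $e^{u}\le1+u+u^2$ for $|u|\le1$, it follows that

$$\mathbb E\,e^{-\xi_h/(8M^2)}\le1-\frac{\|h-g\|^2}{8M^2}+\frac{\|h-g\|^2}{16M^2}\le e^{-\|h-g\|^2/(16M^2)}.$$

Multiplying over the $m$ independent pairs, we get for each fixed $h$

$$\mathbb E\,e^{\beta(\|h-g\|^2-2\bar\xi_h)}\le1.\tag{6}$$

Cover $\mathcal F$ by $N$ closed disks of radius $\eta/(24M)$. In each disk choose, by compactness, a point $h\in\mathcal F$ maximizing $\|h-g\|$. The set $H$ of chosen points does not depend on the sample.

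Let $h\in H$ come from a disk containing $\hat f$. Then $\|\hat f-g\|\le\|h-g\|$. Moreover $\bar\xi_{\hat f}\le0$, because $\hat f$ fits the sample at least as well as $g$. So (4) gives $\bar\xi_h\le 2M\cdot\eta/(12M)=\eta/6$. Therefore

$$e^{\beta\|\hat f-g\|^2}\le e^{\beta\eta/3}\sum_{h\in H}e^{\beta(\|h-g\|^2-2\bar\xi_h)}.$$

Take expectations and use (6). □

### 5.3 Proof of Theorem 1

For a state $f$, the sum $\sum_i\|f_i-h\|^2$ is least when $h$ is the mean of the $f_i$, and this mean lies in $\mathcal F$ by convexity. Thus $d_t=\|Pf^{(t)}\|$.

Let $r^{(s)}=f^{(s)}-\Lambda f^{(s-1)}$ be the tuple of learning errors at step $s$. Since $P\Lambda=AP$, we have $Pf^{(s)}=APf^{(s-1)}+Pr^{(s)}$, and so

$$Pf^{(t)}=A^tPf^{(0)}+\sum_{s=1}^tA^{t-s}Pr^{(s)}.$$

Put $\sigma=\sum_{s=1}^t\alpha_*^{t-s}\le1/(1-\alpha_*)$ and consider the weighted average

$$Q=\sum_{s=1}^t\sum_{i=1}^k\frac{\alpha_*^{t-s}}{k\sigma}\,\|r_i^{(s)}\|^2,$$

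whose weights add up to $1$. By Lemma 1, the bound $\|Pr^{(s)}\|\le\|r^{(s)}\|$, and the Cauchy–Schwarz inequality,

$$d_t\le K\Big(\alpha_*^td_0+\sum_{s=1}^t\alpha_*^{t-s}\|r^{(s)}\|\Big)\le K\Big(\alpha_*^td_0+\sigma\sqrt{kQ}\Big).$$

So (2) holds whenever $Q\le\eta$.

Condition on the history up to the state $f^{(s-1)}$. The regression function $g=(\Lambda f^{(s-1)})_i$ is then fixed, and it lies in $\mathcal F$ by convexity. Hence Lemma 2 applies with $\hat f=f_i^{(s)}$. Averaging over the history gives

$$\mathbb E\,e^{\beta\|r_i^{(s)}\|^2}\le Ne^{\beta\eta/3}\qquad\text{for all } i \text{ and } s.$$

The exponential is convex, so $\mathbb E\,e^{\beta Q}$ obeys the same bound. By Markov's inequality and (1),

$$\operatorname{Prob}\{Q>\eta\}\le Ne^{-2\beta\eta/3}=Ne^{-m\eta/(24M^2)}\le\delta.$$

This proves (2). The choice $\eta=(1-\alpha_*)^2\alpha_*^{2t}d_0^2/k$ turns (1) into $m\ge m_t$ and (2) into (3). □

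## 6 Additional considerations

This section supports the comparison in Remark 1. It is not used in the proof.

### 6.1 On the constants

The constants of [CSZ] come from a norm on $\mathbb R^k$ satisfying $C'_\Lambda|v|\le\|v\|_\Lambda\le C_\Lambda|v|$, in which $\Lambda$ contracts the distance to the line $\mathbb R\mathbf e$ by a factor $\alpha_*\in(0,1)$. They take $\mathbf C=2C_\Lambda/C'_\Lambda$.

Consider any such norm and factor. For $n\ge1$ we have $A^n=P\Lambda^n$, so $|A^nv|$ is the Euclidean distance from $\Lambda^nv$ to $\mathbb R\mathbf e$. Hence

$$|A^nv|\le\frac{\alpha_*^n\|v\|_\Lambda}{C'_\Lambda}\le\frac{C_\Lambda}{C'_\Lambda}\,\alpha_*^n|v|.$$

Thus Lemma 1 holds with $K\le C_\Lambda/C'_\Lambda$. The inequality $\alpha_*>\alpha_0$ was used only to prove that lemma. So Theorem 1 holds for every pair $(\alpha_*,\mathbf C)$ produced by their construction, including the endpoint $\alpha_*=\alpha_0>0$ when their Remark 6 allows it.

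### 6.2 Two agent societies revisited

For a weakly irreducible

$$\Lambda=\begin{bmatrix}1-a&a\\b&1-b\end{bmatrix}$$

one finds $A=(1-a-b)P$. We may therefore take $\mathbf C=2$, with any $\alpha_*\in(0,1)$ such that $\alpha_*\geq|1-a-b|$. For the mother and baby of [CSZ, §8.2] this replaces the value $2(\sqrt2+1)$.

Two agents also show that the dependence of $m_t$ on $\delta$ has the right order. Let $a=b=\frac12$, let $\mathcal F$ consist of the constant functions with values in $Y=[0,1]$, and let $f^{(0)}=(0,1)$. Suppose each pair is transmitted without noise by an independently and uniformly chosen agent. With probability $4^{-mt}$ both agents hear only themselves for $t$ steps, and then $d_t=d_0$.

Given any $\mathbf C$ and $\alpha_*<1$, fix $t$ with $\mathbf C\alpha_*^t<1$. Then (3) can hold with confidence $1-\delta$ only if $4^{-mt}\le\delta$, that is,

$$m\ge\frac{\ln(1/\delta)}{t\ln4}.$$

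In particular, no threshold growing like $\ln\ln(1/\delta)$ is possible.
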